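# A Square-Root Law for Downlink Transmission Coordination in Ultra-Dense Planar mmWave Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to subpolynomial factors, how many directional downlinks an optimally coordinated ultra-dense network can serve at once under a fixed SINR threshold. The network has $N$ independent random links in a bounded planar region. Base stations (BSs) have beamwidth $1/M_t$, and user equipments (UEs) have beamwidth $1/M_r\ge 1/M_t$. We assume link lengths bounded below, bounded fading without blockage, polynomially bounded SNR, BS side lobes that decay at least quadratically, and UEs that are omnidirectional or free of side lobes. The expected optimum is $M_t^{\pm o(1)}\min\{N,\sqrt{NM_tM_r},M_t^{3/2}M_r^{1/2}\}$. It therefore keeps growing beyond the classical reuse level $M_tM_r$, until $N\approx M_t^2$. A distributed on/off rule that uses each link's own geometry attains this law, and centralized power control cannot improve its exponent. If the BS–UE distances have bounded conditional density, coordinators that do not observe them remain at the classical level, up to a logarithm. The proof rests on a new point–line configuration with quadratic separation and a matching incidence inequality.**

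***Index Terms*—Millimeter-wave network, beamforming, downlink coordination, scaling law, point–line incidences.**

## I. Introduction

Ultra-dense millimeter-wave (mmWave) networks rely on narrow beams to let many base stations (BSs) share a channel. As BSs are added, their beams eventually reach user equipments (UEs) served by other BSs, and some transmissions must be suppressed.

Kim *et al.* [1] formulated this coordination problem as maximizing the number of links whose signal-to-interference-plus-noise ratio (SINR) meets a threshold. Their scheme learns the interference between pairs of beams, averaged over UE locations. In their simulations, the number of successful links rises with density, levels off, and improves with the number of beams. They also observe that averaging loses some accuracy. This leaves two questions. What is the best that any coordinator can do, as a function of density and beamwidth? How much of it is lost by averaging?

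Let the beamwidths be $1/M_t$ at the BSs and $1/M_r$ at the UEs, with $M_t\ge M_r$. Two random links in a fixed area collide with probability of order $1/(M_tM_r)$, which suggests that the network saturates at about $M_tM_r$ links. We show that the optimum instead follows

$$F=\min\Big\{N,\ \sqrt{NM_tM_r},\ M_t^{3/2}M_r^{1/2}\Big\}. \tag{1}$$

All network results concern the planar model of Section III-B. It has link lengths bounded below, bounded fading, polynomially bounded SNR, decaying BS side lobes, and no blockage or UE side lobes.

Our contributions are the following.

- We prove that the expected maximum number of successful links is $F$ within a factor $O(M_t^{\varepsilon})$, for every $\varepsilon>0$. The converse allows full channel knowledge and arbitrary power control.
- We give a distributed rule under which every link, whatever its position, succeeds with probability $\Omega(M_t^{-\varepsilon}F/N)$. Each BS needs its own link geometry, the network parameters, and a common random seed.
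- We determine the exponent of the least possible density of $\delta$-incidences in a set of point–line pairs, for every volume between $\sqrt\delta$ and 1.
- We show that coordinators that do not observe the BS–UE distances serve $O(M_tM_r\log 2M_t)$ links on average, provided these distances have bounded conditional density. At high density they lose a factor of at least $M_t^{-o(1)}\sqrt{M_t/M_r}$.

Section II reviews related work, and Section III gives the model. Section IV presents the scaling law, the coordination rule, and the converse. Section V evaluates the loss from averaging, and Section VI concludes. The geometric results are proved in the appendices.

## II. Related Work

Table I summarizes the closest results.

TABLE I. SPATIAL REUSE WITH BS BEAMWIDTH $1/M$ AND OMNIDIRECTIONAL UEs, IGNORING FACTORS $M^{o(1)}$.

| References | Setting | Number of links |
|---|---|---|
| [2] | Interference-area argument | $M$ |
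| [6] | Freely placed points and lines | at most $M^{3/2}$ |
| [7], [8] | Freely placed points and lines | at least $M^{1+c}$, then $M^{1.23}$ |
| [9] | Freely placed points and lines | at least $M^{3/2}$ |
| This paper | $N$ random links, SINR model | $\min\{N,\sqrt{NM},M^{3/2}\}$ |

### A. Scaling Laws and Scheduling

Yi *et al.* [2] derived capacity gains for directional antennas from the reduction of the interference area. Their gains correspond to spatial reuse of order $M_tM_r$. Zhang and Liew [3] treated general antenna patterns through an effective beamwidth. AlAmmouri *et al.* [4] showed that scaling the arrays with the BS density avoids the densification plateau. The algorithmic literature, such as [5], approximates the largest SINR-feasible set in a given instance. We ask how large that set is when the links are random and directional.

### B. Incidence Geometry

The minimal distance problem asks how many points of the unit square can each be given a line through it, so that every point is at distance at least $\delta$ from all the other lines. Cohen, Pohoata and Zakharov [6] proved the upper bound $\delta^{-3/2-o(1)}$. Their main incidence theorem is the only deep result that we use without proof. After constructions by Logunov and Zakharov [7] and Hunter *et al.* [8], Pohoata [9] attained the exponent $3/2$ using number fields.

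The exponent $3/2$ in (1) thus originates in [6] and [9]. A scheduler, however, must choose among links that already exist. The separation stated in [9] allows each pair to move by about $\delta$ in each of its three coordinates. This covers a volume of about $\delta^{3/2}$, so about $M^3$ random links are needed to fill the configuration. Our configuration allows movements that cover a volume of about $\delta^{1/2}$. It is filled by about $M^2$ links, and we prove that this is optimal.

Our construction borrows the squared norm of a digit vector from Behrend [10], the use of a positive definite form to exclude incidences from [9], and self-affine iteration from [7]. Quadratic corrections in digit expansions also appear in [11], for a different problem. The new ingredient is an interleaving of the scales that gives quadratic separation with almost no loss of volume. The converse combines [6] with the counting method of Kleitman and Winston [12].

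## III. Motivation and System Model

### A. Motivation

A narrow beam is a thin neighborhood of a line, and the served UE is a point on that line. One link disturbs another when its line passes close to the other's point.

Suppose that a link may transmit only when its point–line pair lies in a fixed set, which we call a *mask*. We construct masks that admit about a fraction $\rho$ of the links and also reduce the collision probability among admitted links by about the factor $\rho$. Such a mask admits $N\rho$ links and has room for $M_tM_r/\rho$ of them. Equating these numbers gives $\sqrt{NM_tM_r}$.

### B. System Model

Link $i\in\{1,\dots,N\}$ has its BS at $b_i$ and its UE at $u_i$. Let $\varphi_{ij}$ be the angle at $b_j$ between $u_j$ and $u_i$. Let $\psi_{ij}$ be the angle at $u_i$ between $b_i$ and $b_j$. BS $j$ uses power $P_j\in[0,P]$, and $g_{ij}\ge0$ is the gain from BS $j$ to UE $i$. Link $i$ is *successful* if

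$$\frac{P_ig_{ii}}{\sigma^2+\sum_{j\ne i}P_jg_{ij}}\ge\beta .$$

Fix positive constants $\alpha,\beta,c_0$, $d_0\le1$ and $C_0\ge\pi$, and let $M_t\ge M_r\ge1$. We assume the following.

**(A1) Deployment.** The pairs $(b_i,u_i)$ are i.i.d., with density at most $C_0$ on $\mathbb R^4$. All nodes lie in the unit disc, and $|b_i-u_i|\ge d_0$.

**(A2) Beams.** For all $i,j$, including $i=j$, we have $g_{ij}\ge c_0$ whenever $\varphi_{ij}\le1/M_t$ and $\psi_{ij}\le1/M_r$. In all cases,

$$g_{ij}\le C_0|b_j-u_i|^{-\alpha}\min\{1,(M_t\varphi_{ij})^{-2}\}\;\mathbb I[\psi_{ij}\le C_0/M_r]. \tag{2}$$

**(A3) Noise.** $2\beta\le c_0P/\sigma^2\le C_0M_t^{C_0}$.

Assumption (A2) covers ideal sectors centered on the link and the squared-sinc pattern of a uniform BS aperture. It allows fading bounded above and below, as well as overlapping codebook beams that contain the served direction with a margin. Omnidirectional UEs correspond to $M_r=1$.

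Throughout, $\varepsilon\in(0,1/2]$ is arbitrary. We write $X\lesssim Y$ or $X=O(Y)$ when $X\le CY$, where $C$ depends only on $\varepsilon$ and the fixed constants. The volume of a set $A$ is $|A|$, and the size of a finite set $X$ is $\#X$.

## IV. Mask-Based Transmission Coordination Scheme

### A. Optimal number of successful transmissions

Let $S^*$ be the maximum number of successful links over all power vectors, chosen with knowledge of all positions and gains.

***Theorem 1:*** Under (A1)–(A3), for all $N\ge1$ and $M_t\ge M_r\ge1$,

$$M_t^{-\varepsilon}F\ \lesssim\ \mathbb E[S^*]\ \lesssim\ M_t^{\varepsilon}F .$$

The lower bound is proved in Section IV-D and the upper bound in Section IV-E.

### B. Interference as point–line incidence

***Definition 1:*** A *flag* $z=(x,y,s)$ is the point $(x,y)$ together with the line of slope $s$ through it. The vertical offset of the point of $z$ from the line of $z'$ is

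$$D(z,z')=y-y'-s'(x-x').$$

Following [6], for $z_0\in\mathbb R^3$ and $a,w>0$ we define the *box*

$$R(z_0;a,w)=\{z:\ |x-x_0|\le a,\ |D(z,z_0)|\le aw,\ |s-s_0|\le w\}.$$

This box has volume $8(aw)^2$. The affine map

$$T_R(z)=\Big(\frac{x-x_0}{a},\ \frac{D(z,z_0)}{aw},\ \frac{s-s_0}{w}\Big)$$

takes it onto $\Omega=[-1,1]^3$, and

$$D(T_Rz,T_Rz')=D(z,z')/(aw). \tag{3}$$

Hence $T_R^{-1}$ takes a box with parameters $(a',w')$ to a box with parameters $(aa',ww')$.

Fix a Cartesian frame. Link $i$ is *forward* if $u_i-b_i$ makes an angle of at most $\pi/4$ with the positive $x$-axis. Its flag $z_i$ then consists of $u_i$ and the slope of the link. Writing $b_i=(x_i-\ell,\,y_i-s_i\ell)$ gives a change of variables with Jacobian $\ell\in(0,2]$. Thus $z_i$ has density at most $2C_0$ in every frame.

***Lemma 1:*** If links $i,j$ are forward and $|x_i-x_j|\le d_0/4$, then $|b_j-u_i|\ge d_0/4$ and

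$$|D(z_i,z_j)|\lesssim\varphi_{ij}\le\frac{4}{d_0}|D(z_i,z_j)|,\qquad \tfrac12|s_i-s_j|-\varphi_{ij}\le\psi_{ij}\le|s_i-s_j|+\varphi_{ij}.$$

*Proof:* The horizontal displacement $\ell$ from $b_j$ to $u_i$ is at least $d_0/\sqrt2-d_0/4>d_0/4$ and at most 2. The segment from $b_j$ to $u_i$ has slope $s_j+D(z_i,z_j)/\ell$, which is at most $8/d_0$ in absolute value. This segment makes the angle $\varphi_{ij}$ with link $j$ and the angle $\psi_{ij}$ with link $i$. The claims follow because the derivative of $\arctan$ is at most 1, is at least $1/2$ on $[-1,1]$, and is bounded away from zero on $[-8/d_0,8/d_0]$. ■

### C. Masks and their optimality

***Proposition 1:*** For every $\rho\in(0,1]$ there is an explicit finite union of boxes $A_\rho\subset\Omega$ with $\rho^{1+\varepsilon}\lesssim|A_\rho|\lesssim\rho$ such that, for all $z\in A_\rho$ and $t>0$,

$$\big|\{z'\in A_\rho:|D(z,z')|\le t\}\big|\lesssim\rho\,t\,(\rho+\sqrt t). \tag{4}$$

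The construction is given in Appendix A. For measurable $A\subset\Omega$, let $I_\delta(A)$ be the six-dimensional volume of $\{(z,z')\in A^2:|D(z,z')|\le\delta\}$.

***Proposition 2:*** For every $\delta\in(0,1]$ and every measurable $A\subset\Omega$,

$$I_\delta(A)\gtrsim\delta^{1+\varepsilon}\max\{|A|,\sqrt\delta\}\,|A|^2 .$$

The proof is given in Appendix B.

***Remark 1:*** For $\rho\ge\sqrt\delta$, Proposition 1 gives $I_\delta(A_\rho)\lesssim\rho^2\delta|A_\rho|\lesssim\delta^{1-\varepsilon}|A_\rho|^3$. The two propositions therefore have matching exponents for all volumes between $\sqrt\delta$ and 1.

### D. Policy design

In this subsection and the next, put

$$\delta=M_r/M_t,\qquad\lambda=N/M_r^2,\qquad a=d_0/8,\qquad w=1/(4M_r).$$

Let $\Lambda=C_1/M_r$, where $C_1\ge1$ is a large constant. Let $\mathcal R$ be the family of boxes $R((0,n_1\Lambda,n_2\Lambda);a,w)$ with integers $0\le n_1,n_2\le1/(2\Lambda)$. These boxes lie in $\Omega$, and $\#\mathcal R\gtrsim M_r^2$.

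A flag in the box with index $(n_1,n_2)$ has intercept $y-sx$ within $2aw\le w$ of $n_1\Lambda$, and slope within $w$ of $n_2\Lambda$. Since $w\le\Lambda/4$, the boxes are disjoint.

For a small constant $c_1>0$, set

$$\rho=\max\big\{\sqrt\delta,\ \min\{1,(\lambda\delta)^{-1/2}\}\big\},\qquad\theta=\frac{c_1}{\log 2M_r}\min\Big\{1,\frac1{\lambda\rho^2\delta}\Big\}.$$

---
**Algorithm 1** Mask-based coordination

1. From a common seed, rotate the coordinates uniformly about the center of the disc. Then translate them by a uniform vector in $[-2,2]^2$.
2. Each BS $i$ whose link is forward computes its flag $z_i$.
3. If $z_i$ lies in some $R\in\mathcal R$ and $T_R(z_i)\in A_\rho$, then BS $i$ transmits at power $P$ with probability $\theta$, independently of the others.
4. All other BSs remain silent.
---

***Theorem 2:*** Assume (A1)–(A3). For suitable constants $C_1,c_1$, Algorithm 1 satisfies

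$$\Pr[\text{link } i\text{ is successful}\mid b_i,u_i]\gtrsim M_t^{-\varepsilon}F/N$$

for every $i$ and every position of link $i$. The probability is over the other links and the randomness of the algorithm.

*Proof:* Fix $b_i$ and $u_i$. Over the random frame, the flag $z_i$ has density at least $1/(64\pi)$ on $\Omega$. Link $i$ therefore transmits with probability

$$\gtrsim\theta\cdot\#\mathcal R\cdot(aw)^2|A_\rho|\gtrsim\theta\rho^{1+\varepsilon}.$$

Condition on the frame and on the event that $i$ transmits, with $z_i\in R$. The other links remain independent. In each box of $\mathcal R$, the normalized flags of the other transmitting links lie in $A_\rho$ and have intensity (expected number per unit volume) $O(\theta\lambda)$. Lemma 1 applies to every pair of transmitting links.

*Interference from the same box.* Let $t=|D(T_Rz_i,T_Rz_j)|$. By (3) and Lemma 1, $M_t\varphi_{ij}\gtrsim t/\delta$, so $g_{ij}\lesssim\min\{1,(\delta/t)^2\}$. Split the values of $t$ at the points $2^l\delta$ and apply (4). Since $\rho\ge\sqrt\delta$, the expected total gain from this box is

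$$\lesssim\theta\lambda\sum_{l\ge0}4^{-l}\rho\,2^l\delta\,(\rho+2^{l/2}\sqrt\delta)\lesssim\theta\lambda\rho^2\delta .$$

*Interference from other boxes.* Suppose that the index of the box of $j$ is at $\ell_\infty$-distance $n\ge1$ from that of $R$. Then the slopes or the intercepts of the two links differ by at least $n\Lambda/2$. The intercepts differ by $D(z_i,z_j)+(s_j-s_i)x_i$. Lemma 1 gives

$$n\Lambda/2\le|D(z_i,z_j)|+|s_i-s_j|\le C(\varphi_{ij}+\psi_{ij}),$$

where $C$ depends only on $d_0$. If $g_{ij}>0$, then $\psi_{ij}\le C_0/M_r$. For large $C_1$ this forces $\varphi_{ij}\ge n/M_r$, so $g_{ij}\lesssim(\delta/n)^2$. There are at most $8n$ boxes at distance $n$, and $n\le M_r$. The expected total gain from the other boxes is therefore $O(\theta\lambda\rho\delta^2\log2M_r)$.

*Success probability.* Since $\delta\le\rho$, the expected interference at $u_i$ is $O(P\theta\lambda\rho^2\delta\log2M_r)$. For small $c_1$ this is at most $c_0P/(4\beta)$. By Markov's inequality, the interference is at most $c_0P/(2\beta)$ with probability at least $1/2$. In that event link $i$ succeeds, by (A2) and (A3).

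Finally, $\rho\min\{1,1/(\lambda\rho^2\delta)\}=F/N$, as one checks in the ranges $N\le M_tM_r$, $M_tM_r\le N\le M_t^2$ and $N\ge M_t^2$. Since $\rho\ge M_t^{-1/2}$ and $\log 2M_r\lesssim M_t^{\varepsilon/2}$, we obtain $\theta\rho^{1+\varepsilon}\gtrsim M_t^{-\varepsilon}F/N$. ■

Summing over $i$ proves the lower bound of Theorem 1.

### E. Converse analysis

Call a family of flags in $\Omega$ *$\delta$-free* if $|D(z_i,z_j)|>\delta$ for all $i\ne j$. The following result is proved in Appendix C.

***Proposition 3:*** Let $\delta\in(0,1]$ and $\lambda>0$ be arbitrary. Consider finitely many independent random flags, each of which may be absent, with total intensity at most $\lambda$ on $\Omega$. Their largest $\delta$-free subfamily has expected size

$$\lesssim\delta^{-\varepsilon}\min\big\{\sqrt{\lambda/\delta},\ \delta^{-3/2}\big\}.$$

*Proof of the upper bound in Theorem 1:* Clearly $S^*\le N$.

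We have $g_{ii}\le C_0d_0^{-\alpha}$, so by (A3) a successful link has $P_i\gtrsim PM_t^{-C_0}$. Divide this range into $O(\log2M_t)$ *power classes*, within each of which the powers differ by a factor of at most 2. The SINR condition gives the following fact, with $K=2C_0d_0^{-\alpha}/(\beta c_0)$.

> (∗) If link $i$ is successful, then at most $K$ other links $j$ in its power class have $g_{ij}\ge c_0$.

Take four frames at the center of the disc, differing by quarter turns. Every link is forward in at least one of them, and its flag then lies in $\Omega$. In each frame, cover $\Omega$ by $O(M_r^2)$ boxes with parameters $(a,w)$.

Suppose that $z_i,z_j$ lie in one such box $R$ and that $|D(T_Rz_i,T_Rz_j)|\le\delta$. By (3), $|D(z_i,z_j)|\le d_0/(32M_t)$. Lemma 1 gives $\varphi_{ij}\le1/(8M_t)$ and $\psi_{ij}\le1/M_r$, so $g_{ij}\ge c_0$.

By (∗), such pairs form a graph of average degree at most $2K$ on the successful links of one box and one power class. By Turán's theorem, at least a fraction $1/(2K+1)$ of these links have normalized flags that form a $\delta$-free family.

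The normalized flags of all links in $R$ have intensity at most $2C_0N(aw)^2=O(\lambda)$. Applying Proposition 3 in each box gives

$$\mathbb E[S^*]\lesssim M_r^2\,\delta^{-\varepsilon}\log(2M_t)\min\big\{\sqrt{\lambda/\delta},\ \delta^{-3/2}\big\}.$$

Now $M_r^2\sqrt{\lambda/\delta}=\sqrt{NM_tM_r}$ and $M_r^2\delta^{-3/2}=M_t^{3/2}M_r^{1/2}$. Replacing $\varepsilon$ by $\varepsilon/2$ absorbs the logarithm. ■

## V. Performance Evaluation

### A. Coordination without range information

The *range* of link $i$ is $|u_i-b_i|$. Call a coordinator *range-blind* if, given all BS positions and link directions, its powers are independent of the ranges.

The rule of [1] uses the current beam indices and interference averages from earlier slots. It is range-blind when UE positions are drawn afresh in each slot, even with perfect learning and exact optimization.

***Theorem 3:*** Assume (A1)–(A3). Assume also that, given its BS position and direction, each link's range has density at most $C_0$. Then every range-blind coordinator has $O(M_tM_r\log2M_t)$ successful links in expectation.

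*Proof:* Condition on the BS positions, directions and powers. Fix one of the four frames and one power class from Section IV-E.

For $x\in[-1,1]$, call a forward link $j$ of this class *available at $x$* if its ray has a point $(x,y_j(x))$ in the unit disc at distance at least $d_0$ from $b_j$. Divide $[-1,1]^2$ into $O(M_tM_r)$ cells with sides at most $d_0/(8M_t)$ and $1/(2M_r)$. Assign each available link to the cell containing $(y_j(x),s_j)$.

Suppose that $x_i=x$ and that $j$ shares the cell of $i$. The angles $\varphi_{ij}$ and $\psi_{ij}$ do not depend on the range of $j$, so we may compute them as though $x_j=x$. Lemma 1 gives $\varphi_{ij}\le1/(2M_t)$ and $\psi_{ij}\le1/M_r$. Hence $g_{ij}\ge c_0$.

By (∗), link $i$ can succeed with $x_i=x$ only if its cell contains at most $K+1$ links. For each $x$, only $O(M_tM_r)$ links have this property. Each $x_i$ has conditional density at most $\sqrt2C_0$. Integrating over $x$ and summing over the frames and classes proves the theorem. ■

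### B. Comparison

TABLE II. EXPECTED NUMBER OF SUCCESSFUL LINKS UNDER THE ASSUMPTIONS OF THEOREM 3, IGNORING FACTORS $M_t^{o(1)}$.

| Density | Range-blind, at most | Algorithm 1 and the optimum |
|---|---|---|
| $N\le M_tM_r$ | $N$ | $N$ |
| $M_tM_r\le N\le M_t^2$ | $M_tM_r$ | $\sqrt{NM_tM_r}$ |
| $N\ge M_t^2$ | $M_tM_r$ | $M_t^{3/2}M_r^{1/2}$ |

When $M_t=M_r$, as in [1], the two columns agree. When the BS beams are polynomially narrower than the UE beams, averaging over UE locations loses a polynomial factor at high density. The optimum levels off at $N\approx M_t^2$, regardless of the UE beamwidth.

These are statements about exponents. The constants in Appendix A are very large, and we claim no gain at present array sizes.

## VI. Conclusion and Future Work

We determined the exponent of the optimal number of successful downlinks at every density in the planar model (A1)–(A3). When the BS beams are narrower than the UE beams, a square-root regime lies between linear growth and saturation. A geometric mask attains the optimum in all three regimes, up to subpolynomial factors, without measuring any interference.

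It remains open to find masks with practical constants, and to determine the law with UE side lobes, blockage, or three-dimensional beams.

## Appendix A. Construction of the Mask

***Lemma 2:*** There is $\kappa=\kappa(\varepsilon)\in(0,1]$ with the following property. For every $\rho\in(0,1]$ there is a finite set $Z\subset[-\frac14,\frac14]^3$ with $\#Z\ge\rho^{-3+\varepsilon}$ and

$$|D(z,z')|\ge\kappa\max\{|x-x'|,\ |s-s'|,\ \rho\}^2\qquad\text{for all distinct }z,z'\in Z. \tag{5}$$

With only $\rho$ in the maximum, this is the theorem of [9]. The other two terms are what allow each flag to be thickened to a box of volume of order $\rho^4$.

*Proof:* For integers $k,H\ge2$, put

$$B=20kH,\qquad L=B^k,\qquad Q=B^{k+1},\qquad U=Q^2/B^3 .$$

Since $H^kU=B^{3k-1}/(20k)^k$, we can fix $k$ and then $H$, depending only on $\varepsilon$, so that $H^kU\ge Q^{3-\varepsilon}$. Let $J\ge0$ be the largest integer with $Q^{-J}\ge\rho$.

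*The flags.* A *word* consists of a vector $\xi_m\in\{0,\dots,H-1\}^k$ and an integer $v_m\in\{0,\dots,U-1\}$ for each level $m=0,\dots,J$. There are at least $Q^{(3-\varepsilon)(J+1)}\ge\rho^{-3+\varepsilon}$ words.

Write $\xi_m(\cdot)$ for the polynomial of degree less than $k$ with coefficient vector $\xi_m$, and $\|\cdot\|$ for the Euclidean norm. Put

$$x_m=Q^{-m}\xi_m(1/L),\qquad s_m=Q^{-m}\xi_m(L).$$

The flag of the word is

$$x=\sum_mx_m,\qquad s=\sum_ms_m,\qquad y=\sum_{m<l}s_mx_l+\sum_mQ^{-2m}\Big(\tfrac12\|\xi_m\|^2+B^2v_m\Big).$$

In base $B$, the digits of one level are $k$ places apart and occur in opposite orders in $x$ and $s$. Consecutive levels are shifted by $k+1$ places, so the levels interleave.

For two distinct words, expanding $y-y'-s'(x-x')$ gives

$$\begin{aligned}D(z,z')={}&\sum_{m<l}(s_m-s'_m)x_l-\sum_{m\le l}(x_m-x'_m)s'_l\\&+\tfrac12\sum_mQ^{-2m}\big(\|\xi_m\|^2-\|\xi'_m\|^2\big)+B^2\sum_mQ^{-2m}(v_m-v'_m).\end{aligned} \tag{6}$$

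*Case 1: $\xi_m=\xi'_m$ for all $m$.* Then $x=x'$ and $s=s'$, and only the last sum in (6) remains. It is an integer multiple of $Q^{-2J}$. It is nonzero because $U<Q^2$ and finite expansions in base $Q^2$ are unique. Hence $|D(z,z')|\ge\rho^2$.

*Case 2: the vectors first differ at level $m_0$.* Put $\zeta=\xi_{m_0}-\xi'_{m_0}$, so that $1\le\|\zeta\|^2\le kH^2$. In the first three sums of (6), all terms with $m<m_0$ vanish. Expanding the polynomial products formally in $Q$ and $L$ gives

$$Q^{2m_0}D(z,z')=\sum_{n\ge0}\sum_{|j|<k}f_{n,j}\,Q^{-n}L^j+B^2\sum_mQ^{2(m_0-m)}(v_m-v'_m). \tag{7}$$

The coefficient $f_{n,j}$ collects at most $n+1$ products, namely those with $m+l=2m_0+n$. If $j=0$, it also contains at most one norm term. Therefore

$$|f_{n,j}|\le(n+2)kH^2,\qquad f_{n,j}\in\mathbb Z\ \text{ for }j\ne0 .$$

The leading coefficient is

$$f_{0,0}=\tfrac12\big(\|\xi_{m_0}\|^2-\|\xi'_{m_0}\|^2\big)-\langle\zeta,\xi'_{m_0}\rangle=\tfrac12\|\zeta\|^2 .$$

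Both products with $n=1$ have $\zeta$ as a factor. Since $\zeta$ is an integer vector, $|f_{1,1}|\le2H\|\zeta\|_1\le2H\|\zeta\|^2$.

We now read (7) modulo $B^2$, using $Q^{-n}L^j=B^{-n}L^{j-n}$.

- If $j>n$, then $f_{n,j}$ is an integer and $n\le k-2$. The term is an integer multiple of $B^{k-n}$, and hence of $B^2$.
- The $v$-terms with $m\le m_0$ are integer multiples of $B^2$. Those with $m>m_0$ total at most $2B^2U/Q^2=2/B\le1/40$ in absolute value.
- The term $(n,j)=(1,1)$ is at most $2H\|\zeta\|^2/B\le\|\zeta\|^2/20$ in absolute value.
- The terms with $j\le n$, other than $(0,0)$ and $(1,1)$, have total absolute value at most
$$kH^2\Big(\sum_{n\ge2}\frac{n+2}{B^n}+\frac1{L-1}\sum_{n\ge0}\frac{n+2}{B^n}\Big)\le\frac{7kH^2}{B^2}<\frac1{100}.$$

Thus $Q^{2m_0}D(z,z')$ is congruent modulo $B^2$ to a real number in

$$[\,0.4\|\zeta\|^2,\ 0.6\|\zeta\|^2\,]\subset[\,0.4,\ B^2/2\,].$$

It follows that $|D(z,z')|\ge0.4\,Q^{-2m_0}$. On the other hand, $|x-x'|$, $|s-s'|$ and $\rho$ are all $O(Q^{-m_0})$.

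In both cases (5) holds with a constant depending only on $\varepsilon$. In particular, distinct words give distinct flags. All coordinates are bounded in terms of $k$ and $H$. For a small constant $\gamma>0$, the map $(x,y,s)\mapsto(\gamma x,\gamma^2y,\gamma s)$ takes the flags into $[-\frac14,\frac14]^3$. It multiplies $D$ by $\gamma^2$, so (5) persists with a smaller $\kappa$. ■

*Proof of Proposition 1:* Put $r=\kappa\rho/10$ and

$$A_\rho=\bigcup_{\hat z\in Z}R(\hat z;r,r)\subset\Omega .$$

Let $z,z'$ lie in boxes with distinct centers $\hat z,\hat z'$, and let $\Delta=\max\{|\hat x-\hat x'|,|\hat s-\hat s'|,\rho\}$. Direct expansion gives

$$D(z,z')-D(\hat z,\hat z')=D(z,\hat z)-D(z',\hat z')+(\hat s-\hat s')(x-\hat x)-(s'-\hat s')(x-x').$$

The right side is at most $4r^2+2r\Delta\le\kappa\Delta^2/2$ in absolute value. By (5),

$$|D(z,z')|\ge\kappa\Delta^2/2 . \tag{8}$$

Flags with the same point have $D=0$, so the boxes have disjoint projections to the $(x,y)$-plane. Each projection has area $4r^3$, which gives $\#Z\lesssim\rho^{-3}$. The bounds on $|A_\rho|=8r^4\,\#Z$ follow.

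To prove (4), fix $z\in A_\rho$ and consider the flags $z'\in A_\rho$ with $|D(z,z')|\le t$. For fixed $x'$ and $s'$, the coordinate $y'$ lies in an interval of length $2t$. Those in the box of $z$ therefore have volume at most $8r^2t$.

For those in other boxes, (8) gives $|x-x'|,|s-s'|\le2\Delta\lesssim\sqrt t$. Hence

$$|D(z',z)|=|-D(z,z')+(s-s')(x-x')|\lesssim t .$$

So $(x',y')$ lies in a parallelogram of area $O(t^{3/2})$ determined by $z$. Above each point of the plane, $A_\rho$ contains a set of slopes of length at most $2r$. These flags have volume $O(\rho t^{3/2})$, which proves (4). ■

## Appendix B. Lower Bound on Incidences

Put $\tau=3/2+\varepsilon$. We use the following result.

***Theorem (Cohen–Pohoata–Zakharov [6, Theorem 1.9]):*** There are $\eta,h_0>0$, depending on $\varepsilon$, such that the following holds for $h<h_0$. Let $X\subset\Omega$ be $h$-separated in $\mathbb R^3$. Suppose that

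$$\#\big(X\cap R(z_0;a,w)\big)\le h^{-\eta}(aw)^\tau\,\#X$$

for all $z_0\in\Omega$ and $a,w\in(0,1]$ with $aw\ge h$. Then at least $h^{1+\varepsilon}(\#X)^2$ pairs $(z,z')\in X^2$ satisfy $|D(z,z')|\le h$.

This is the case of [6] in which both exponents equal $\tau$. There, pairs are counted with a weight in $[0,1]$ that vanishes when the Euclidean point–line distance exceeds $0.6h$. Since slopes lie in $[-1,1]$, every pair of positive weight has $|D|\le h$.

For $\delta\in(0,1]$, the *$\delta$-grid* is the partition of $\Omega$ into cubes of side $h=2/\lceil24/\delta\rceil$, so that $\delta/24\le h\le\delta/12$. It has the following property.

> (∗∗) Moving $z$ and $z'$ within their cubes changes $D(z,z')$ by at most $6h\le\delta/2$.

***Lemma 3:*** Let $\delta\in(0,1]$. Let $\nu$ be a probability measure on $\Omega$ such that $\nu(R)\le2(aw)^\tau$ for every box $R$ with $aw\ge\delta$. Then $(\nu\times\nu)\{|D|\le\delta\}\gtrsim\delta^{1+2\varepsilon}$.

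*Proof:* Use the $\delta$-grid, which has $8h^{-3}$ cubes. Pairs in a common cube satisfy $|D|\le\delta$ by (∗∗), and they have measure at least $h^3/8$ by Cauchy–Schwarz. We may therefore assume that $\delta$ is small in terms of $\varepsilon$.

Cubes of mass less than $h^3/16$ carry at most half of $\nu$. By dyadic pigeonholing, there is a family of cubes with masses in $[p,2p)$ whose set of centers $X$ satisfies $p\,\#X\gtrsim1/\log(1/h)$.

Let $z_0\in\Omega$ and $a,w\le1$ with $aw\ge h$. Every cube centered in $R(z_0;a,w)$ lies in $R(z_0;5a,5w)$, and $25aw\ge\delta$. Hence

$$\#\big(X\cap R(z_0;a,w)\big)\le2(25aw)^\tau/p\lesssim\log(1/h)\,(aw)^\tau\,\#X .$$

For small $h$, the theorem above applies to $X$. By (∗∗), each pair of centers that it supplies gives a pair of cubes on which $|D|\le7h\le\delta$. These pairs have measure at least $h^{1+\varepsilon}(p\,\#X)^2\gtrsim\delta^{1+2\varepsilon}$. ■

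*Proof of Proposition 2:* Assume $|A|>0$. We remove pieces from $A$ as long as the remainder $A'$ satisfies $|A'|\ge|A|/2$. As in [6], each piece is found by passing to a box of nearly maximal concentration.

Among all boxes with $aw\ge\delta$, choose $R$ for which $|A'\cap R|/(aw)^\tau$ is at least half of its supremum. Put $V=A'\cap R$ and $v=aw$. Comparison with the box $\Omega$ gives

$$v^\tau|A|/4\le|V|\le8v^2 . \tag{9}$$

Together with $v\ge\delta$, this yields $v^{1/2-\varepsilon}\ge\max\{|A|/32,\sqrt\delta\}$.

By the choice of $R$, the uniform probability measure on $T_R(V)$ satisfies the hypothesis of Lemma 3 at scale $\delta/v$. Using (3) and (9), we obtain

$$I_\delta(V)\gtrsim(\delta/v)^{1+2\varepsilon}|V|^2\gtrsim\delta^{1+2\varepsilon}v^{1/2-\varepsilon}|A||V|\gtrsim\delta^{1+2\varepsilon}\max\{|A|,\sqrt\delta\}\,|A||V| .$$

Remove $V$ and repeat. Each piece has volume at least $\delta^\tau|A|/4$, so the process stops. The pieces are disjoint and have total volume at least $|A|/2$. Summing over them and replacing $\varepsilon$ by $\varepsilon/2$ proves the proposition. ■

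## Appendix C. Upper Bound for Random Flags

*Proof of Proposition 3:* If $\lambda\le1/\delta$, the expected number of flags in $\Omega$ is at most $8\lambda\le8\sqrt{\lambda/\delta}\le 8\delta^{-3/2}$. Assume from now on that $\lambda>1/\delta$.

Call two cubes of the $\delta$-grid *adjacent* if they contain flags $z,z'$, in either order, with $|D(z,z')|\le\delta/2$. Every cube is adjacent to itself. By (∗∗), the members of a $\delta$-free family occupy distinct, pairwise nonadjacent cubes.

Let $\mu\in[h^3,1]$. Apply Proposition 2 at scale $\delta/2$. It shows that every collection of cubes of total volume at least $\mu$ has a member adjacent to at least a fraction $p$ of the collection, where

$$p\gtrsim\delta^{1+\varepsilon}\max\{\mu,\sqrt\delta\}.$$

Given a $\delta$-free family, run the procedure of Kleitman and Winston [12], starting with all cubes. While the remaining volume is at least $\mu$, choose a remaining cube with the most remaining neighbors, breaking ties in a fixed order. If the family does not occupy this cube, delete it. Otherwise, record it and delete all its neighbors, including itself.

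Each recording multiplies the remaining volume by at most $1-p$. Hence at most $q=1+p^{-1}\log(8/\mu)$ cubes are recorded. Every occupied cube is either recorded or left in the final collection, whose volume is less than $\mu$.

The set of recorded cubes determines the whole run. The final collection therefore belongs to a deterministic list of $W\le(8h^{-3}+1)^q$ collections.

Let $Y_l$ be the number of random flags in the $l$-th collection of this list. By independence, $\mathbb E[e^{Y_l}]\le e^{(e-1)\lambda\mu}$. Jensen's inequality gives

$$\mathbb E\big[\max_lY_l\big]\le\log\sum_l\mathbb E[e^{Y_l}]\le\log W+2\lambda\mu .$$

Every $\delta$-free subfamily has at most $q+\max_lY_l$ members. The expected maximum size is therefore

$$\lesssim\frac{\delta^{-1-2\varepsilon}}{\max\{\mu,\sqrt\delta\}}+\lambda\mu .$$

If $\lambda\le\delta^{-2}$, take $\mu=(\lambda\delta)^{-1/2}\in[\sqrt\delta,1]$. This gives the bound $O(\delta^{-2\varepsilon}\sqrt{\lambda/\delta})$.

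If $\lambda>\delta^{-2}$, take $\mu=h^3$. The final collection is then empty, so the size is at most $q\lesssim\delta^{-3/2-2\varepsilon}$.

Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ■
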